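# Planning Across Rounds: The Approximation Threshold and the Large-Budget Solution of Peer-Referral Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer-referral program spends $B$ vouchers over many rounds, and the people it recruits in one round are its only referrers in the next. Generative Frontier Planning (GFP) has a $(1-1/e)$ guarantee for this problem, but only for a learned objective within one round. We compare planners with the optimal adaptive policy for the whole program. In the worst case, the approximation threshold is $\sqrt B$. The optimal value is NP-hard to approximate within $B^{1/2-\varepsilon}$, even from one seed with known dynamics, while a fixed number of vouchers per participant achieves $O(\sqrt B)$ from one seed. For a fixed population and a large budget, near-optimal planning is possible. Optimal total recruitment then has, to first order, exactly the exponential form that GFP postulates, with weights given by linear programs and features given by extinction probabilities. An explicit polynomial-time planner attains this value. For generic dynamics, it recruits only $O(\log B\log\log B)$ fewer people than the optimal policy.

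## 1 Introduction

Health agencies often reach hidden populations by asking enrolled participants to pass vouchers to their peers (Heckathorn 1997). Issuing too many wastes the budget, and issuing too few lets the referral chains die out. The usual protocol gives everyone the same number.

Pan et al. (2026) formulated adaptive voucher allocation as a multi-round control problem and planned with a surrogate value that depends on the number of active participants. Kong et al. (2026) let the covariates of recruits depend on their referrers. Their method, GFP, values a frontier $\mathcal F$ of active participants, with $r$ vouchers left, by a learned function

$$
V_\phi(r,\mathcal F)=\sum_{j=1}^d w_j(r)\Big[1-\exp\Big(-\sum_{x\in\mathcal F}h_j(x)\Big)\Big],\qquad w_j,h_j\ge0. \tag{1}
$$

They chose this form for tractability and proved that greedy allocation approximates the resulting one-round objective within $1-1/e$.

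This leaves two questions. Can an efficient planner guarantee a constant fraction of the best possible recruitment over the whole program? And does Equation (1) describe how the true optimal value depends on the frontier? We show that the first answer is no. The second is yes for large budgets, and in that regime an efficient planner is almost exactly optimal.

Our contributions are the following.

1. **The approximation threshold.** For every $\alpha\in(0,1/2]$, if each participant can recruit at most $B^\alpha$ peers, the optimal value is NP-hard to approximate within $B^{\alpha-\varepsilon}$ (Theorem 1). The fixed-voucher rule matches this exponent, after a greedy first round if there are several seeds, and never loses more than $O(\sqrt B)$ (Theorem 2).
2. **The optimal value function.** For a fixed population with $m$ covariate types, optimal total recruitment is asymptotically a function of the form (1) with at most $m$ nonzero features. We identify its weights and features (Theorem 3).
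3. **A near-optimal planner.** A two-phase planner attains this value. For generic dynamics, its additive loss against the optimal adaptive policy is $O(\log B\log\log B)$ (Theorem 3).

## 2 Problem Formulation

We use the model of Kong et al. (2026) with a finite set $\mathcal X$ of $m$ covariate types and known dynamics.

**State and action.** A state consists of a remaining budget $r$ and a frontier $\mathcal F$, which is a multiset of types. Members of the initial frontier are called seeds. An action gives $k_i\ge0$ vouchers to participant $i$, with $\sum_i k_i\le r$. Issued vouchers are never recovered.

**Referral dynamics.** A participant of type $x$ has an independent capacity $C\sim q(\cdot\mid x)$ with values in $\{0,\dots,K\}$. Given $k$ vouchers, the participant recruits $\min\{k,C\}$ peers, whose types are independent draws from $G(\cdot\mid x)$. The recruits form the next frontier. Capacities above $B$ are irrelevant, so the choice $K=B$ covers every capacity law. We write

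$$
p_x(\ell)=\mathbb P(C\ge\ell\mid x),\qquad \mu_x(k)=\sum_{\ell=1}^k p_x(\ell),\qquad Gv(x)=\sum_yG(y\mid x)v(y).
$$

For a function $v$ on types, $v(\mathcal F)$ means $\sum_{x\in\mathcal F}v(x)$.

**Policy and objective.** A recruit obtained in round $t\ge0$ is worth $\gamma^t$, where $\gamma\in(0,1]$. We write $V^\pi(B,\mathcal F)$ for the expected reward of a policy $\pi$, and $V^\star(B,\mathcal F)$ for its maximum over all adaptive policies. Polynomial time means polynomial in $B$, $|\mathcal F|$ and the size of the rational tables $q$ and $G$.

**The full forest.** If everyone recruits to capacity, the seeds generate a multitype branching process, which we call the *full forest*. Every policy can be run on this forest, with $k$ vouchers enrolling a participant's first $\min\{k,C\}$ children.

## 3 Planning Limits and Proposed Method

Section 3.1 determines the best worst-case guarantee. Section 3.2 constructs the large-budget value function, and Section 3.3 gives a planner that attains it. The proofs are in Appendix B.

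### 3.1 Worst-Case Guarantees and the Approximation Threshold

**Theorem 1 (Hardness of multi-round planning).** *Fix $\alpha\in(0,1/2]$ and $\varepsilon\in(0,\alpha/2)$. It is NP-hard to distinguish*

$$
V^\star(B,\mathcal F)\ge B^{1-\varepsilon}\qquad\text{from}\qquad V^\star(B,\mathcal F)\le B^{1-\alpha+\varepsilon}.
$$

*This holds with one seed, capacities at most $B^\alpha$, at most $B^\varepsilon$ types, and any $\gamma\in[1-B^{-\varepsilon},1]$.*

The value of a planner can be estimated to within one recruit from $O(B^2)$ simulations. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time planner guarantees a $B^{-\alpha+\varepsilon}$ fraction of $V^\star$. In particular, no efficiently fitted value function can turn the one-round guarantee of GFP into a constant-factor guarantee for general dynamics.

**Source of the hardness.** Several small attempts to recruit a rare type cost less in expectation than one large attempt, because the planner can stop after the first success. A referral chain, however, may offer an attempt only in certain rounds. Choosing which chains to start then becomes a set cover problem over rounds. Repeating this choice many times makes its total cost concentrate. The budget then decides whether the program ever reaches a highly productive community.

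**A matching guarantee.** Constant-$k$ is the rule that gives $k$ vouchers to each participant while the budget lasts.

**Theorem 2 (Guarantee for fixed vouchers).** *Let $k=\min\{K,\lceil\sqrt B\rceil\}$ and $\gamma\in(0,1]$. From one seed, Constant-$k$ has value at least $V^\star/(2k)$. From any frontier, a polynomial-time greedy first round followed by Constant-$k$ has value at least $V^\star/(6k)$.*

Thus the fixed-voucher rule already has the best possible worst-case exponent, at every polynomial scale of capacity.

### 3.2 Sustainable Yields and the Large-Budget Value Function

The hard populations of Theorem 1 change with the budget. We now fix the population and let $B$ grow. For the rest of this section, we assume that $\gamma=1$, that $K$ is fixed, and that $0<q(0\mid x)<1$ for all $x$. This covers total recruitment, the main metric of Kong et al., for Poisson capacities under any fixed limit on vouchers per person. We make no connectivity assumption on $G$.

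**Sustainable yield.** Let $\mathcal R(x)$ be the set of types reachable from $x$ under $G$, including $x$. Define $\rho(x)\in[0,1]$ as the value of the following linear program, with variables $z_{yk}\ge0$ for $y\in\mathcal R(x)$ and $0\le k\le K$:

$$
\max\ \sum_{y,k}z_{yk}\,\mu_y(k)\quad\text{s.t.}\quad
\sum_{y,k}k\,z_{yk}\le1,\qquad
\sum_kz_{yk}=\sum_{y',k}z_{y'k}\,\mu_{y'}(k)\,G(y\mid y')\ \ \ \forall y. \tag{2}
$$

This is the largest number of recruits per voucher for a frontier that reproduces itself in expectation. If $y\in\mathcal R(x)$, then $\rho(y)\le\rho(x)$.

**Extinction features.** Let $\rho_1>\dots>\rho_d$ be the distinct positive values of $\rho$, let $\rho_{d+1}=0$, and let $\mathcal X_j=\{x:\rho(x)\ge\rho_j\}$ for $1\le j\le d$. Let $e_j(x)>0$ be the probability that the full forest of a seed $x$ has only finitely many members with types in $\mathcal X_j$. Define

$$
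\Phi(\mathcal F)=\sum_{j=1}^d(\rho_j-\rho_{j+1})\Big[1-\prod_{x\in\mathcal F}e_j(x)\Big]. \tag{3}
$$

Then $r\,\Phi(\mathcal F)$ is the function in Equation (1) with

$$
w_j(r)=r(\rho_j-\rho_{j+1}),\qquad h_j(x)=-\ln e_j(x).
$$

Adding a zero feature of weight $r(1-\rho_1)$ gives GFP's normalization $\sum_jw_j(r)=r$.

### 3.3 Frontier Growth and Threshold Allocation

**Voucher thresholds.** By duality, $\rho(x)$ is the least $\lambda\ge0$ for which some function $v$ satisfies

$$
v(y)+\lambda k\ \ge\ \mu_y(k)\big(1+Gv(y)\big)\qquad\text{for all }y\in\mathcal R(x),\ 0\le k\le K. \tag{4}
$$

The constraints with $k=0$ give $v\ge0$. Let $v_x$ minimize $\sum_yv(y)$ subject to (4) with $\lambda=\rho(x)$.

For $\rho(x)>0$, assign the $\ell$-th voucher of type $y$ the index $p_y(\ell)(1+Gv_x(y))$. Let $k_x^-(y)$ be the number of indices strictly above $\rho(x)$, and let $k_x^+(y)$ be the number that are at least $\rho(x)$.

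A *rule* $k(\cdot)$ assigns a voucher count to each type. Its mean matrix is $A_k(y,y')=\mu_y(k(y))G(y'\mid y)$. Although $k_x^-$ and $k_x^+$ differ only on ties, Lemma 1 below shows that the first has spectral radius less than one and the second has spectral radius at least one. The planner can therefore regulate the frontier by breaking ties, without lowering its yield. Let $D_x$ be a communicating class of $A_{k_x^+}$ whose spectral radius is at least one.

**The planner.** The *growth phase* gives $K$ vouchers to a limited number of participants of each type. It ends when $N$ participants lie in a set $D_x$ of the best yield still reachable. The *harvest phase* then applies $k_x^+$ to a core of at most $N$ participants from $D_x$ and applies $k_x^-$ to the others. Algorithm 1 in Appendix A gives the details.

Call the dynamics *generic* if no rule has a mean matrix of spectral radius exactly one. For any $G$, this holds for almost every vector of Poisson rates. Indeed, there are finitely many rules, and each $\det(I-A_k)$ is an analytic function of the rates that equals one at zero.

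**Theorem 3 (Large-budget solution).** *Fix the dynamics and the frontier $\mathcal F$ under the assumptions of Section 3.2, and let $\pi$ be Algorithm 1. As $B\to\infty$:*

*(a) With $N=\lceil B^{2/3}\rceil$, both $V^\pi(B,\mathcal F)$ and $V^\star(B,\mathcal F)$ equal $B\,\Phi(\mathcal F)+o(B)$.*

*(b) If the dynamics are generic and $N=\lceil c_1\log B\rceil$ for a large enough constant $c_1$, then*

$$
B\,\Phi(\mathcal F)-O(\log B\log\log B)\ \le\ V^\pi(B,\mathcal F)\ \le\ V^\star(B,\mathcal F)\ \le\ B\,\Phi(\mathcal F)+O(1).
$$

*The constants depend only on the dynamics and $\mathcal F$.*

To first order, frontier composition therefore matters only through the probability of keeping each yield level reachable. If all types communicate, one feature suffices.

For example, take one type with Poisson capacity of mean $2.5$ and $K\ge2$. Constant-1 dies out, and Constant-2 yields $0.815$ recruits per voucher. The harvest phase gives a second voucher to about $11.5\%$ of participants and yields $0.897$.

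## 4 Related Work

**Voucher allocation.** Pan et al. (2026) solve the single-round problem. They also bound the loss of their surrogate, relative to policies that are greedy within rounds, by a term that grows with population heterogeneity. The model we study and the form (1) are due to Kong et al. (2026). Weltz et al. (2025) study learning for coupon allocation in a branching model. Neoh et al. (2026) treat one round with private types. They derive a threshold rule, prove that optimal contract menus are NP-hard to find, and use all-or-nothing capacities in a lower bound, as we also do. To our knowledge, neither the approximability nor the large-budget value of the multi-round problem was known.

**Controlled branching processes.** Expected-reward control of branching processes goes back at least to Pliska (1976). Etessami, Stewart and Yannakakis (2012) approximate optimal extinction probabilities in polynomial time. In those problems, no shared budget couples the individuals. Mannor and Xu (2012) maximize the growth rate under a per-round resource constraint and show that a fixed population mixture is optimal. Program (2) is a steady-state description in the same spirit. With a total budget, the objective becomes yield per voucher, and early extinction affects the leading term.

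**Adaptive optimization.** Golovin and Krause (2011) prove polynomial inapproximability for adaptive maximization with general priors. Theorem 1 needs only independent referrals, unit costs and unit rewards. Equation (3) resembles the product formula of Whittle (1980) for bandits, whose arms, unlike our participants, can wait. Regret far below $\sqrt B$ through adaptive thresholds is familiar from online allocation with exogenous arrivals (Arlotto and Gurvich 2019). Theorem 2 uses the greedy analysis of Nemhauser, Wolsey and Fisher (1978).

## 5 Conclusion and Path Forward

Multi-round recruitment has worst-case approximation threshold $\sqrt B$. For a fixed generic population, it can be planned with nearly logarithmic loss, and the value function postulated by GFP is asymptotically the true one.

Several questions remain. Our hard instances have non-Poisson capacities and a discount factor close to one, so better worst-case guarantees may hold for Poisson laws or a fixed $\gamma<1$. Theorem 3 assumes known dynamics and no discounting, and its constants may be large at practical budgets. Its linear programs also grow with the number of types, so rich covariates will require function approximation.

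## Appendix A. Algorithm

Let $\lambda(\mathcal F)=\max_{y\in\mathcal F}\rho(y)$, with $\lambda(\emptyset)=0$. Let $p$ be the smallest positive value of $p_y(1)G(y'\mid y)$, and set $N'=\lceil2p^{-m}\rceil N$.

**Algorithm 1 (Grow, then harvest).** The algorithm stops whenever it cannot pay for the prescribed allocation.

1. Compute $\rho(x)$ for every type $x$. If $\rho(x)>0$, also compute $k_x^-$, $k_x^+$ and $D_x$.
2. *Growth.* In each round:
   - If $\lambda(\mathcal F)=0$, stop.
   - If some $x$ has $\rho(x)\ge\lambda(\mathcal F)$ and at least $N$ participants have types in $D_x$, go to Step 3 with this $x$.
   - Otherwise, keep up to $N'$ participants of each type and give each of them $K$ vouchers.
3. *Harvest.* Discard the participants outside $\mathcal R(x)$. In each round:
   - Choose a core of $N$ participants with types in $D_x$, or all of them if there are fewer. Stop if the core is empty.
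   - Allocate by $k_x^+$ in the core and by $k_x^-$ outside it.

Step 1 takes polynomial time. In particular, a nonnegative matrix $A$ has spectral radius less than one exactly when the linear system $g\ge\mathbf 1+Ag$, $g\ge0$ is feasible.

## Appendix B. Proofs

Notation introduced within a subsection is local to it.

### B.1 Proof of Theorem 1

We reduce from Set Cover (Karp 1972). Given nonempty sets $S_1,\dots,S_n\subseteq\{1,\dots,T\}$ and $\kappa\le n$, the problem asks whether $\kappa$ of the sets cover all $T$ elements.

**A cost gap.** Define $J_0=2$ and

$$
J_i=\min_{y\ge0}\{y+e^{-y}J_{i-1}\}=1+\ln J_{i-1}. \tag{5}
$$

The sequence decreases within $(1,2]$, and the minimizer is $h_i=\ln J_{i-1}\le\ln2$. The inequality $\ln(1+u)\ge u/(1+u)$ gives $J_i-1\ge1/(i+1)$. Since $u-\ln(1+u)\ge u^2/6$ on $[0,1]$, it follows that $J_{T-1}-J_T\ge1/(6T^2)$. Set

$$
a=\frac1{6T^2(n+1)},\qquad \Lambda=J_T+(\kappa+1)a\ \le\ J_{T-1}.
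$$

If there is no cover of size $\kappa$, every $I\subseteq\{1,\dots,n\}$ has more than $\kappa$ members or misses an element. In either case,

$$
a|I|+J_{|\bigcup_{i\in I}S_i|}\ \ge\ \Lambda. \tag{6}
$$

**Parameters.** Fix an integer $\nu\ge\max\{8/\alpha,16/\varepsilon\}$. Let $H$ be the least power of two that exceeds both $16(n+T+1)/a$ and a large constant depending on $\nu$. In particular, $a\ge16/H$. Put

$$
K=H^{\lfloor\alpha\nu\rfloor},\quad M=H^\nu/K,\quad L=H^7,\quad D=H^4M,\quad U=HKM.
$$

Then $H^8\le K\le M$. We call $U$ vouchers one *unit*.

Choose an integer $b\in[L(\Lambda-a/2),\,L(\Lambda-a/4)]$ and set $B=bU$. This requires only an approximation of $\Lambda$ to inverse-polynomial accuracy. We have $H^\nu\le B\le2H^{\nu+8}$. Thus $B$ is polynomial in $n$ and $T$, and $K\le B^\alpha$.

**Building blocks.** We use three kinds of participants.

- A *delay* is a chain of participants of capacity one and deterministic types. It makes a chosen type appear in a specified later round.
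- A *ticket of price $c$* has capacity $K$ with probability $1/M$ and capacity zero otherwise. Each of its recruits is a *winner* with probability $g=1/(cHK+1)$ and otherwise has capacity zero.
- A *distributor* is the root of a complete binary tree with $D$ leaves, whose inner participants have capacity two. The leaves are drawn independently and uniformly from a *menu* of tickets, each delayed to a specified round.

Tickets have two properties.

**(T1)** If $y$ units are spent in one round on tickets of price $c$, the expected number of winners is at most $y/c$. The probability of no winner is at least $e^{-y/c}$.

To see this, note that vouchers beyond the $K$-th have no effect. A ticket with $\ell\le K$ vouchers produces $\ell g/M\le\ell/(cU)$ winners in expectation. By Jensen's inequality, it produces none with probability at least $(1-g)^{\ell/M}\ge e^{-\ell/(cU)}$.

**(T2)** If $y$ units are spent by giving $K$ vouchers to each of $yHM$ tickets of price $c$, the probability of no winner is at most $\exp(-y/(c+1/H))$.

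Indeed, Bernoulli's inequality gives $1-(1-g)^K\ge1/(cH+1)$. Each of these tickets therefore produces a winner with probability at least $1/(M(cH+1))$.

**The instance.** There are $L$ consecutive stages. Each stage consists of $H$ setup rounds, $H^2$ *purchase* rounds, $H$ more setup rounds, $T$ *element* rounds and $H^2$ *fallback* rounds. Its length is $P\le3H^2$.

The *leader* of a stage is a distributor that appears in the first round of the stage. *Agent $i$* is a distributor that appears in the first round of the second setup block. Their menus are as follows.

| Distributor | One menu entry for each | Price | A winner becomes, after a delay |
|---|---|---|---|
| Leader | set $i$ and purchase round | $a$ | agent $i$ |
| Agent $i$ | element round $e\in S_i$ | $1$ | the next leader |
| Leader | fallback round | $2$ | the next leader |

Since $\log_2D\le H$, each tree is complete before its tickets are due. The seed is the leader of stage 1. The leader of stage $L+1$ is the *jackpot*, which has capacity two and recruits its own type.

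Every other type is specified by a stage, a role and a round, so there are at most $H^{13}\le B^\varepsilon$ types. A distributor, together with its own delay, its tree and its delayed tickets, accounts for at most

$$
P+2D+DP\le H^7M \tag{7}
$$

participants. Each of them can be enrolled with one voucher once the distributor has been won.

**If a cover exists.** To *retry* a ticket of price $c\le2$ means to spend $1/H$ units per round, as in (T2), until a winner appears. Each attempt succeeds with probability at least $1/(cH+2)$. The expected cost is therefore at most $c+2/H$. All $H^2$ attempts fail with probability at most $e^{-H/3}$.

In each stage, the policy keeps one leader and does the following.

1. It retries purchase tickets to obtain one agent for each set in the cover.
2. When $i$ element rounds remain and the next leader has not been won, it spends $(1+1/H)h_i$ units, rounded up to a multiple of $1/H$. This costs at most $h_i+2/H\le1$. By (T2), it fails with probability at most $e^{-h_i}$.
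3. If all element rounds fail, it retries fallback tickets.

The policy enrolls the entire tree and all tickets of every distributor it keeps. It needs at most $HM$ copies of any menu entry. A menu has at most $H^3/2$ entries, so each entry has at least $2HM$ copies in expectation. By Chernoff and union bounds, a shortage of tickets or a failed retry occurs in some stage with probability at most $1/4$.

To bound the cost, consider the process with unlimited tickets and budget, in which failed retries are treated as successes. Its stage costs, counting only vouchers given to tickets, are independent and at most $(n+1)H+T\le H^2$ units. By induction using (5), Steps 2 and 3 cost at most $J_T+2(T+1)/H$ in expectation. The expected stage cost is thus at most

$$
\kappa a+J_T+\frac{2(n+T+1)}H\ \le\ \Lambda-\frac{7a}8 .
$$

By Hoeffding's inequality, the total exceeds $L(\Lambda-3a/4)$ with probability at most $\exp(-2L(a/8)^2/H^4)\le e^{-8H}$.

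Outside these events, at least $ULa/4\ge4LKM$ vouchers are not spent on tickets. By (7), trees and delays use at most $LH^8M\le LKM$ of them. Hence, with probability at least $1/2$, the policy reaches the jackpot with at least $3LKM$ vouchers left.

The jackpot turns all of these into recruits within $H$ further rounds, and so by round $4H^9$. Since $\gamma^{4H^9}\ge1-4H^9B^{-\varepsilon}\ge1/2$, we obtain

$$
V^\star\ \ge\ KM=H^\nu\ \ge\ B^{\nu/(\nu+9)}\ \ge\ B^{1-\varepsilon}.
$$

**If no cover exists.** Fix any policy. In each stage that has a leader, define a potential $\psi\in[0,2]$ as follows. Let $I$ be the set of indices for which an agent has been won so far in the stage.

- Until the purchase rounds end, $\psi=\Lambda-a|I|$.
- Afterwards, $\psi=J_i$, where $i$ counts the elements covered by $I$ whose rounds have not yet been played. By (6), this switch cannot decrease $\psi$.
- Once the next leader is won, $\psi=0$.

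Let $\psi_t$ and $\psi_t'$ be the potentials before and after round $t$. Let $y_t$ be the number of units spent on tickets in that round. Write $\mathbb E_t$ for expectation given the history and the current allocation. We claim that

$$
y_t+\mathbb E_t\psi'_t\ \ge\ \psi_t. \tag{8}
$$

In a purchase round, each winner lowers $\psi$ by at most $a$, so (T1) gives (8). In a fallback round, each winner lowers $\psi$ by at most $2$, and (T1) applies again. In a covered element round with $\psi_t=J_i$, (T1) bounds the left side below by $y_t+e^{-y_t}J_{i-1}$, which is at least $J_i$ by (5). In all remaining cases, either $\psi_t=0$ or no tickets are present, and $\psi$ does not change.

Let $\xi_t=\psi'_t-\mathbb E_t\psi'_t$, with $\xi_t=0$ in stages without a leader. If the jackpot is won, $\psi$ falls from $\Lambda$ to $0$ in every stage. Summing (8) then gives

$$
b\ \ge\ \sum_ty_t\ \ge\ L\Lambda+\sum_t\xi_t,
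$$

so $\sum_t\xi_t\le-La/4$. This is a sum of $LP$ martingale differences bounded by $2$. By Azuma's inequality, the jackpot is won with probability at most

$$
\exp\big(-La^2/(128P)\big)\ \le\ \exp(-2H^3/3)\ \le\ 1/B.
$$

It remains to count the recruits in expectation. The jackpot contributes at most one. A voucher given to a ticket succeeds with probability at most $1/M$, so tickets contribute at most $B/M\le2H^8M$. By (T1), the expected number of winners is at most $b/a\le H^8/8$. Applying (7) to the seed and to each winner gives

$$
V^\star\ \le\ 1+2H^8M+(1+H^8/8)H^7M\ \le\ H^{15}M\ \le\ H^{(1-\alpha)\nu+16}\ \le\ B^{1-\alpha+\varepsilon}.\qquad\blacksquare
$$

### B.2 Proof of Theorem 2

Let $b=\lceil B/(2k)\rceil$, and let $R_t$ be the number of recruits through round $t$. All recruits occur in the first $B$ rounds. The reward is therefore $\sum_{t<B}\omega_tR_t$, where $\omega_t=\gamma^t-\gamma^{t+1}\ge0$ for $t<B-1$ and $\omega_{B-1}=\gamma^{B-1}$.

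**An upper bound.** Identify the pair $(i,\ell)$, for $\ell\le B$, with the $\ell$-th voucher of seed $i$. It also names that seed's $\ell$-th child in the full forest, if the child exists. For a set $S$ of pairs, let $Z_t(S)$ count these children and their descendants through generation $t+1$. The function

$$
f(S)=\sum_{t<B}\omega_t\,\mathbb E\min\{b,Z_t(S)\}
$$

is monotone and submodular, because $Z_t$ is additive in $S$. Let $S^\star$ be the first allocation of a deterministic optimal policy. For this policy, $R_t\le\min\{B,Z_t(S^\star)\}$. Hence $V^\star\le2k\,f(S^\star)$.

**The value of Constant-$k$.** Make a first allocation $S$ of size $\lceil B/2\rceil$, and then follow Constant-$k$. We claim that $R_t\ge\min\{b,Z_t(S)\}$ for all $t$. Consider the first round in which a descendant counted by $Z_t(S)$ is missed. There are two possible reasons.

- A participant with $k$ vouchers has capacity above $k$. Then $k=\lceil\sqrt B\rceil\ge b$, and this participant alone supplies $b$ recruits.
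- The budget cannot give $k$ vouchers to every recruit so far. Since $(b-1)k\le\lfloor B/2\rfloor$, there are already at least $b$ recruits.

This proves the claim, so the policy has value at least $f(S)$.

With one seed, the same argument applies to Constant-$k$ from round zero, because $bk\le B$. It gives $R_t\ge\min\{b,Z_t(S^\star)\}$, which proves the first assertion.

**The greedy first round.** After $j$ greedy steps, a monotone submodular function with $f(\emptyset)=0$ attains a fraction $1-e^{-j/B}$ of its maximum over sets of size $B$ (Nemhauser, Wolsey and Fisher 1978). Taking $j=\lceil B/2\rceil$ gives $f(S)\ge f(S^\star)/3$.

The subtrees of a seed's children are i.i.d. and independent of its capacity. Its first unchosen pair therefore has the largest marginal gain among its pairs. Greedy can thus choose each seed's vouchers in order, which makes $S$ a valid allocation.

Finally, $f$ needs only the probabilities $\mathbb P(Z_t(S)=j)$ for $j<b$. These are computed generation by generation with truncated generating polynomials, a device also used by Pan et al. (2026). Each is a sum of products of $O(|\mathcal F|+b)$ input probabilities, so it has polynomial bit length. $\blacksquare$

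### B.3 Proof of Theorem 3

Throughout, $B$ is large, and constants depend only on the dynamics and the initial frontier. A *class* is a communicating class of $G$. It is subcritical, critical or supercritical according as its diagonal block of $A_K$ has spectral radius below, equal to or above one. Generic dynamics have no critical class, as the rule that gives $K$ vouchers on the class and none elsewhere shows.

We use the following standard result (Harris 1963; Kesten and Stigum 1966).

**Fact.** *Consider a multitype branching process with bounded offspring and an irreducible mean matrix of spectral radius $\beta$, in which every type is childless with positive probability. If $\beta\le1$, it dies out almost surely. If $\beta>1$, it survives with positive probability from every type, and almost surely on survival its $t$-th generation has size $\Theta(\beta^t)$.*

#### The upper bound

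Let $T_j$ be the number of members of the full forest with types in $\mathcal X_j$, and let $\mathcal E_j=\{T_j<\infty\}$. Put $\mathcal X_0=\emptyset$ and $\mathcal E_{d+1}=\emptyset$. The events $\mathcal A_j=\mathcal E_{j-1}\setminus\mathcal E_j$, for $1\le j\le d+1$, partition the probability space. Summation by parts gives $\Phi(\mathcal F)=\sum_j\rho_j\mathbb P(\mathcal A_j)$.

**A pathwise inequality.** Fix $j$. The set $\mathcal X\setminus\mathcal X_{j-1}$ is closed under $G$. For each $x$ in this set, $v_x$ satisfies (4) with $\lambda=\rho_j$. For $y$ in the set, define

$$
v(y)=\min\{v_x(y):x\notin\mathcal X_{j-1},\ y\in\mathcal R(x)\}.
$$

The right side of (4) is monotone in $v$, so $v$ satisfies (4) with $\lambda=\rho_j$ on the whole set. Extend $v$ by zero to $\mathcal X_{j-1}$.

Fix a policy and list the forest in breadth-first order. Let $\mathcal G_i$ record the policy's randomness and the capacities and child types of the first $i$ members. The type $x_i$ and the allocation $k_i$ of member $i$ are $\mathcal G_{i-1}$-measurable. Here $k_i=0$ if $i$ is not enrolled.

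Let $Y_i$ be the sum of $1+v$ over the children that $i$ enrolls. Put $\xi_i=Y_i-\mathbb E[Y_i\mid\mathcal G_{i-1}]$ and $S_j=\sum_i\xi_i$. The $\xi_i$ are bounded and vanish unless $k_i>0$. That occurs for at most $B$ members, all in the first $B$ generations. Hence $\mathbb ES_j=0$ and $\mathbb ES_j^2=O(B)$.

If $x_i\notin\mathcal X_{j-1}$, then (4) gives $\mathbb E[Y_i\mid\mathcal G_{i-1}]\le v(x_i)+\rho_jk_i$. The total number $R$ of recruits satisfies $R=v(\mathcal F)+\sum_{i\text{ enrolled}}(Y_i-v(x_i))$. Therefore

$$
R\ \le\ \rho_jB+S_j+O\big(1+\min\{B,T_{j-1}\}\big).
$$

Using this inequality on $\mathcal A_j$ and taking expectations yields

$$
\mathbb ER\ \le\ B\,\Phi(\mathcal F)+\sum_j\mathbb E[S_j\mathbf 1_{\mathcal A_j}]+O\Big(1+\sum_{l=1}^d\mathbb E\big[\min\{B,T_l\}\mathbf 1_{\mathcal E_l}\big]\Big). \tag{9}
$$

The first sum is $O(\sqrt B)$. The second is $o(B)$ by dominated convergence. This proves the upper bound in (a).

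**The generic case.** Fix $l$ and write $e=e_l$. We first show that $\mathbb E[T_l\mathbf 1_{\mathcal E_l}]<\infty$.

Let $\varphi_x$ be the generating function of $q(\cdot\mid x)$, so that $e(x)=\varphi_x(Ge(x))$. Put $Q(x,y)=\varphi_x'(Ge(x))\,G(y\mid x)$. Let $Z_t(y)$ count the type-$y$ members of generation $t$ from a seed $x$. Differentiating the generating function of that generation at $e$ gives

$$
\mathbb E[Z_t(y)\mathbf 1_{\mathcal E_l}]=Q^t(x,y)\,e(y).
$$

Ancestors of types in $\mathcal X_l$ also lie in $\mathcal X_l$. It therefore suffices to show that the block of $Q$ on each class $\mathcal C\subseteq\mathcal X_l$ has spectral radius below one.

For subcritical $\mathcal C$, this follows from $Q\le A_K$. For supercritical $\mathcal C$, the Fact gives $e<1$ on $\mathcal C$. By convexity, for $x\in\mathcal C$,

$$
1-e(x)\ \ge\ \varphi_x'(Ge(x))\big(1-Ge(x)\big)\ \ge\ \sum_{y\in\mathcal C}Q(x,y)\big(1-e(y)\big).
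$$

The first inequality is strict when $p_x(2)>0$, and a supercritical class contains such a type. The block is irreducible, so Perron–Frobenius theory gives a spectral radius below one.

Next let $P_i=\mathbb P(\mathcal E_l\mid\mathcal G_i)$. This is the product of $e$ over the revealed members with index above $i$. If $x_i\notin\mathcal X_l$, then $P_i=P_{i-1}$ and $\mathbb E[\xi_iP_i]=0$. Otherwise, $P_i\le P_{i-1}/e(x_i)=O(P_{i-1})$. Thus

$$
\big|\mathbb E[S_j\mathbf 1_{\mathcal E_l}]\big|
=\Big|\sum_i\mathbb E[\xi_iP_i]\Big|
=O\Big(\sum_i\mathbb E\big[P_{i-1}\mathbf 1\{x_i\in\mathcal X_l\}\big]\Big)
=O\big(\mathbb E[T_l\mathbf 1_{\mathcal E_l}]\big).
$$

Since $\mathbf 1_{\mathcal A_j}=\mathbf 1_{\mathcal E_{j-1}}-\mathbf 1_{\mathcal E_j}$, both sums in (9) are $O(1)$. This proves the upper bound in (b).

#### The harvest phase

**Lemma 1.** *Let $\rho(x)>0$. On $\mathcal R(x)$, both $k_x^-$ and $k_x^+$ satisfy (4) with equality for $(\lambda,v)=(\rho(x),v_x)$. The spectral radius of $A_{k_x^-}$ is below one, and that of $A_{k_x^+}$ is at least one.*

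*Proof.* The program defining $v_x$ is feasible and bounded. Its dual therefore has a solution $z\ge0$, supported on the tight constraints of (4), such that

$$
n_y:=\sum_kz_{yk}=1+\sum_{y',k}z_{y'k}\,\mu_{y'}(k)\,G(y\mid y').
$$

In particular, every type has a tight count. The tight counts of $y$ are then the maximizers of the concave function $k\mapsto\mu_y(k)(1+Gv_x(y))-\rho(x)k$. They form the interval from $k_x^-(y)$ to $k_x^+(y)$. Since $\mu_y$ is nondecreasing, the positive row vector $n$ satisfies $n\ge\mathbf 1+nA_{k_x^-}$. This proves the first spectral bound.

An optimal solution of (2) is nonzero. By complementary slackness, it is also supported on tight constraints. Its vector $n$ of type totals thus satisfies $n\le nA_{k_x^+}$, which proves the second bound. $\square$

**Lemma 2.** *In either case of Theorem 3, suppose the harvest phase for $x$ starts with $r\le B$ vouchers and $O(N)$ participants. Then it recruits at least $\rho(x)r-O(N)$ people in expectation.*

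*Proof.* Let $\beta\ge1$ and $u$ be the Perron root and right Perron vector of $A_{k_x^+}$ on $D_x$. Scale $u$ to have minimum one, and extend it by zero. Since $\beta u>0$ on $D_x$, every core member receives a voucher. The phase therefore stops at a round $\sigma\le B$.

By Lemma 1, the process

$$
(\text{recruits so far})+v_x(\mathcal F_t)-\rho(x)\,(\text{vouchers spent so far})
$$

is a martingale. Unless the core becomes empty, fewer than $K|\mathcal F_\sigma|$ vouchers remain at the end. By optional stopping, the expected number of recruits is at least

$$
\rho(x)r-O\big(\mathbb E|\mathcal F_\sigma|\big)-B\,\mathbb P(\text{the core becomes empty}).
$$

We bound the two error terms in turn.

**The core survives.** Let $Z_t$ be the $u$-weight of the core in round $t$, and let $Z_t'$ be the $u$-weight of its recruits. Then

$$
Z_0\ge N,\qquad \mathbb E[Z_t'\mid\text{past}]=\beta Z_t,\qquad Z_{t+1}\ge\min\{N,Z_t'\}.
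$$

In case (b), the rule that uses $k_x^+$ on $D_x$ and zero elsewhere has spectral radius $\beta$, so $\beta>1$. Given $Z_t\ge N$, Hoeffding's inequality gives $\mathbb P(Z_t'<N)\le e^{-\Omega(N)}\le B^{-2}$ for large $c_1$. By a union bound, the core becomes empty with probability at most $1/B$.

In case (a), let $W_t=\sum_{s<t}(Z_s'-\beta Z_s)$. Induction gives $Z_t\ge N+W_t-\max_{s\le t}W_s$. Up to round $\sigma$, the process $W$ is a sum of at most $B$ bounded martingale differences, one for each core member served. By the maximal Azuma inequality, $|W_t|<N/4$ throughout, except with probability $2e^{-\Omega(N^2/B)}\le1/B$. Outside that event, $Z_t\ge N/2$ throughout.

**The frontier stays small.** Run the allocation rule for $B$ rounds, ignoring the stopping conditions. Let $g=(I-A_{k_x^-})^{-1}\mathbf 1\ge\mathbf 1$.

The recruits of a non-core participant of type $y$ have bounded total $g$-weight with mean $g(y)-1$. By Hoeffding's lemma, for a small constant $\theta>0$, the moment generating function of this weight at $\theta$ is at most

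$$
e^{\theta(g(y)-1/2)}\le e^{\theta(1-c)g(y)},\qquad c=\frac1{2\max g}.
$$

The recruits of the core have total weight $O(N)$. Independence and Jensen's inequality now give

$$
\mathbb Ee^{\theta g(\mathcal F_{t+1})}\ \le\ e^{O(N)}\big(\mathbb Ee^{\theta g(\mathcal F_t)}\big)^{1-c}.
$$

Hence $\mathbb Ee^{\theta g(\mathcal F_t)}\le e^{O(N)}$ uniformly in $t$. It follows that

$$
\mathbb E|\mathcal F_\sigma|\ \le\ \theta^{-1}\ln\sum_{t\le B}\mathbb Ee^{\theta g(\mathcal F_t)}=O(N+\log B)=O(N).\qquad\square
$$

#### The growth phase

Run the growth phase without a budget limit, and let $\tau$ be the round in which it ends. Each round costs at most $mKN'=O(N)$ vouchers and leaves $O(N)$ participants. Neither $\lambda(\mathcal F_t)$ nor the set of reachable classes can increase.

**Lemma 3.** *There is a constant $C$ such that $\mathbb P(\tau>C\log N)\to0$. For generic dynamics, $\mathbb E\tau=O(\log N)$.*

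*Proof.* Call a round *ready* if some type $y$ with $\rho(y)=\lambda(\mathcal F_t)>0$ has at least $N'$ participants. There is a path of fewer than $m$ steps from $y$ to $D_y$. A served participant has a first recruit of the next type on this path with probability at least $p$. Unless the phase ends earlier, the count at the end of the path therefore dominates a $\operatorname{Binomial}(N',p^m)$ variable, whose mean is at least $2N$. So the phase ends within $m$ rounds of a ready round with probability $1-e^{-\Omega(N)}$.

**Generic dynamics.** Given the current frontier, choose a class $\mathcal C$ that is present, has yield $\lambda(\mathcal F_t)$, and is not reachable from another class that is present. Such a class exists because $\rho$ is nonincreasing along referrals. It never receives members from outside.

- If $\mathcal C$ is subcritical, its expected size decays geometrically from $O(N)$. With probability at least $1/2$, it becomes unreachable within $O(\log N)$ rounds.
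- If $\mathcal C$ is supercritical, all its members are served until one of its types has $N'$ participants. By the Fact, this happens within $O(\log N)$ rounds with probability bounded below, and that round is ready.

In each window of $O(\log N)$ rounds, there is thus a probability bounded below that the phase ends or a class becomes unreachable. There are at most $m$ classes, so $\mathbb E\tau=O(\log N)$.

**Arbitrary dynamics.** In the full forest, there is an almost surely finite generation $t_0$ from which on only classes with infinitely many members occur. With probability tending to one, the limit $N'$ does not bind before $t_0$. Work on this event.

If no class with infinitely many members has positive yield, then $\tau\le t_0$. Otherwise, choose such a class $\mathcal C$ of largest yield that is not reachable from another such class. After $t_0$, it survives without receiving members from outside. By the Fact, it is supercritical and grows exponentially. All its members are served until a ready round occurs. With probability tending to one, this takes $O(\log N)$ rounds, and the phase ends within $m$ more. $\square$

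#### The lower bound

For each $j$, the product $\prod_{x\in\mathcal F_t}e_j(x)$ is a martingale when every participant receives $K$ vouchers. Discarding participants of a type $y$ with $e_j(y)=1$ leaves it unchanged. If participants of a type with $e_j(y)<1$ are discarded, then $N'$ of that type are kept, and the product remains at most $e_j(y)^{N'}$. Each growth round therefore lowers $\Phi$ by at most $e^{-\Omega(N)}$ in expectation. Consequently,

$$
\mathbb E\,\Phi(\mathcal F_{\tau\wedge B})\ \ge\ \Phi(\mathcal F)-Be^{-\Omega(N)}\ \ge\ \Phi(\mathcal F)-1/B .
$$

Every frontier $\mathcal F'$ also satisfies $\Phi(\mathcal F')\le\lambda(\mathcal F')\le1$, since the terms of (3) with $\rho_j>\lambda(\mathcal F')$ vanish.

Let $\Gamma=\min\{B,mKN'\tau\}$. If $\Gamma<B$, the growth phase is affordable and $\tau<B$. By Lemma 2, the expected number of later recruits is then at least

$$
\lambda(\mathcal F_\tau)(B-\Gamma)-O(N)\ \ge\ B\,\Phi(\mathcal F_{\tau\wedge B})-\Gamma-O(N).
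$$

This is trivially true when $\lambda(\mathcal F_\tau)=0$. If $\Gamma=B$, the right side is nonpositive, so it is again a valid lower bound. Taking expectations gives

$$
V^\pi(B,\mathcal F)\ \ge\ B\,\Phi(\mathcal F)-\mathbb E\Gamma-O(N).
$$

By Lemma 3, $\mathbb E\Gamma=o(B)$ in case (a), and $\mathbb E\Gamma=O(N\log N)=O(\log B\log\log B)$ in case (b). Together with the upper bounds, this proves Theorem 3. $\blacksquare$
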